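\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The shortest universal experiment for linear time-periodic systems and the price of smooth inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how long an open-loop experiment must last if one input is to identify every continuous-time linear time-periodic (LTP) system with $n$ states and $m$ inputs, from any initial state. The period is known, the state is measured without noise, the coefficients are known to have $s$ square-integrable derivatives, and the system satisfies a controllability condition at almost every instant. For inputs of class $C^k$, the answer depends on the integers $k$ and $s$ only through $d=k-s$. It is $\max\{1,n+1+d\}$ periods if $d<0$, and $n+m+(m-1)\min\{\lfloor d/2\rfloor,n\}$ periods if $d\geq0$. Thus one period of a rough input identifies a sufficiently smooth system. Once the input is as smooth as the system, every two further derivatives cost $m-1$ periods, up to a total of $m(n+1)$. Identification from the central strip of the harmonic model takes exactly one more period. We give optimal inputs explicitly, and for every shorter $C^k$ input we construct two stable systems that it fails to distinguish.
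\end{abstract}

\section{Introduction}

Rotating machines, power converters and systems linearized along a cycle are described by linear time-periodic (LTP) models \cite{bittanti}. In continuous time, such a model consists of two unknown matrix functions $A$ and $B$. An experiment visits each phase of the cycle only once per period, so its natural cost is the number of periods that it occupies.

Vernerey, Riedinger, Iannelli and Daafouz \cite{source} estimate the Fourier coefficients of $A$ and $B$ from one block row of the harmonic model of \cite{blin}, called the central strip. Their method needs a rank condition at each truncation order. This condition involves the measured state and is checked after the experiment. It does not tell the user which input to apply, or for how long, to be sure that all the harmonics are determined.

For discrete-time linear time-invariant (LTI) systems with $n$ states and $m$ inputs, this design question is settled. An input identifies every controllable system, and is then called universal, if and only if a Hankel matrix with $m(n+1)$ rows has full row rank \cite{willems,shakouri,prior}. Experiments can be shortened by choosing the input online \cite{online,shortest} or by prior knowledge \cite{prior}, and exact universal durations for robust stabilization are given in \cite{peregudin}. Continuous-time LTI systems are treated in \cite{rapisarda,wang}. For time-varying and periodic systems in discrete time, rank conditions on ensembles of trajectories and a fundamental lemma are available \cite{nortmann,li}. Closest to our use of irregular signals is \cite[Cor.~6.2]{boulle}, where non-differentiable inputs are shown to determine the coefficients of scalar polynomial differential equations. All these results concern finitely many unknown parameters. We know of no published result in which the minimal duration depends on the smoothness of the input.

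Our aim is to find this duration for continuous-time LTP systems. We assume a known period, exact state measurements and controllability almost everywhere, which for analytic coefficients is ordinary controllability. If the coefficients are known to have $s$ square-integrable derivatives, we prove that the shortest universal input of class $C^k$ lasts $\nu(k-s)$ periods, where
\begin{equation}
\nu(d):=\begin{cases}
\max\{1,\,n+1+d\}, & d<0,\\
n+m+(m-1)\min\{\lfloor \frac d2\rfloor,n\}, & d\geq0.
\end{cases}\label{nu}
\end{equation}
The central strip needs $\nu(k-s)+1$ periods. The number $m(n+1)$ suggested by the LTI theory is only the last step of this staircase. The fraction $d/2$ comes from a gain of regularity. Along a trajectory, the subspace spanned by the state and the first $j$ derivatives of the input becomes smoother as $j$ grows, while the $j$th derivative itself becomes rougher. The two regularities meet halfway.

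Section II introduces the central strip and a calculus on measurable sets. Section III states the problem. Section IV proves matching upper and lower bounds, and Section V works out three examples.

{\bf Notations: } $[M_1;M_2]$ denotes vertical stacking, $\row M$ the row space of $M$, $Id$ the identity matrix and $e_i$ a coordinate vector. For matrices of equal size, $\langle M_1,M_2\rangle$ is the sum of the entrywise products. Matrices with no rows are allowed. Throughout, $n,m\geq1$ and $k,s\geq0$ are integers.

\section{Preliminaries on harmonic modelling and folded signals}

Consider the real system
\begin{equation}
\dot x(t)=A(t)x(t)+B(t)u(t),\quad t\in[0,t_f],\label{ltp}
\end{equation}
where $x(t)\in\R^n$, $u(t)\in\R^m$, the input is bounded, and $A,B$ are $T$-periodic and locally square-integrable. Let $\omega:=2\pi/T$ and let $A_l,B_l$ be the Fourier coefficients of $A,B$. The phasors of $x$ are
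$$X_l(t):=\frac1T\int_{t-T}^t x(\tau)e^{-\mathsf j\omega l\tau}d\tau,$$
and those of $u$ are denoted $U_l$. The central strip \cite{source} is the equation
\begin{equation}
\dot X_0(t)=\sum_{l\in\mathbb Z}\big(A_lX_{-l}(t)+B_lU_{-l}(t)\big),\ t\in[T,t_f].\label{strip}
\end{equation}
By Parseval's identity, it is equivalent to
\begin{equation}
x(t)-x(t-T)=\int_{t-T}^t(Ax+Bu)\,d\tau.\label{window}
\end{equation}

Let $N:=\lfloor t_f/T\rfloor$. The \emph{folded} state is the $n\times N$ matrix
$$\bx(\theta):=[x(\theta),\,x(\theta+T),\,\dots,\,x(\theta+(N-1)T)],$$
a function of the phase $\theta\in[0,T]$. Other signals are folded in the same way, and
\begin{equation}
\bx'=A\bx+B\bu.\label{fold}
\end{equation}

Since $A$ and $B$ may be merely measurable, ranks may drop on sets that contain no interval. We therefore differentiate along sets. The letter $F$ always denotes a subset of $(0,T)$ of positive measure, and null sets are discarded freely. To \emph{shrink} $F$ is to replace it by a subset of positive measure.

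\begin{definition}
$\D^0(F)$ is the set of measurable functions on $F$. A function $f$ belongs to $\D^{j+1}(F)$ if, after removal of a null set from $F$, the limit
$$f'(\theta):=\lim_{F\ni\tau\to\theta}\frac{f(\tau)-f(\theta)}{\tau-\theta}$$
exists at every $\theta\in F$ and $f'\in\D^j(F)$.
\end{definition}

We write $\D^j$ when $F$ is clear. Almost every point of $F$ is a density point, so $f'$ is well defined and identities on $F$ can be differentiated. By the usual rules, the classes $\D^j$ are decreasing and are stable under sums, products and division by nonvanishing functions. They contain the functions whose derivatives of order less than $j$ are absolutely continuous.

\begin{lemma}\label{cramer}
Let $M\in\D^j(F)$ be a matrix. After shrinking $F$, its row space and its two kernels have bases in $\D^j$. The basis $W$ of the right kernel can be chosen so that $EW=Id$ for a constant matrix $E$. A pointwise solvable linear system with matrix $M$ and right-hand side in $\D^j$ has a solution in $\D^j$.
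\end{lemma}
\begin{proof}
Shrink $F$ so that the rank is constant and one fixed minor of that order does not vanish. Then apply Cramer's rule, with $E$ selecting the free coordinates.
\end{proof}

The same argument gives $C^j$ bases on a subinterval when $M$ is of class $C^j$ on an interval.

\section{Problem formulation}

Prior knowledge is expressed by the decay of the harmonics. Let $\Pl_s$ be the Sobolev space of real $T$-periodic pairs $(A,B)$ such that
$$\sum_{l\in\mathbb Z}(1+l^2)^s\big(\|A_l\|^2+\|B_l\|^2\big)<\infty.$$
The space $\Pl_0$ contains the $L^\infty$ systems of \cite{source}. If $(A,B)\in\Pl_s$ and $u\in C^k$, then $A,B\in\D^s$, and induction on \eqref{fold} gives
\begin{equation}
\bx\in\D^{\min\{k,s\}+1}.\label{regx}
\end{equation}

\begin{definition}\label{ctrl}
An \emph{obstruction} for $(A,B)$ on $F$ is a matrix $K\in\D^1(F)$ of full row rank, with at least one row, such that
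\begin{equation}
KB=0,\qquad \row(K'+KA)\subset\row K.\label{obs}
\end{equation}
The pair is \emph{controllable almost everywhere} (a.e.) if it has no obstruction on any $F$.
\end{definition}

In other words, no Kalman decomposition splits off an uncontrollable part on a set of positive measure. The property is local and invariant under $C^1$ changes of coordinates. An obstruction for $(A,B)$ is also one for
\begin{equation}
(A+BL-\kappa\,Id,\ BM),\label{inv}
\end{equation}
for all matrix functions $L,M$ and all $\kappa\in\R$. For smooth coefficients we recover the test of Silverman and Meadows \cite{silverman}, which in the analytic case is equivalent to ordinary controllability.

\begin{proposition}\label{SM}
Let $A,B$ be $C^\infty$ on an open interval. Set $Q_0:=B$ and $Q_{j+1}:=Q_j'-AQ_j$. The pair is controllable a.e. on this interval if and only if $\rank[Q_0,\dots,Q_{n-1}]=n$ a.e. on it.
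\end{proposition}
\begin{proof}
If $KQ_j=0$, differentiation gives $KQ_{j+1}=-(K'+KA)Q_j$. Hence an obstruction annihilates every $Q_j$. Conversely, let the rank be less than $n$ on $F$. After shrinking $F$, there is $0\leq j<n$ such that $[Q_0,\dots,Q_{j-1}]$ and $[Q_0,\dots,Q_j]$ have the same nonzero left kernel. By the same identity, a $\D^1$ basis of this kernel is an obstruction.
\end{proof}

\begin{assumption}\label{ass}
The period $T$ and the index $s$ are known. The true pair belongs to $\Pl_s$ and is controllable a.e. The state is measured exactly on $[0,t_f]$.
\end{assumption}

\begin{definition}
An input $u$ on $[0,t_f]$ is \emph{$s$-universal} if, for every pair satisfying Assumption~\ref{ass} and every $x(0)$, no other pair of $\Pl_s$ satisfies \eqref{ltp} along the resulting trajectory $(x,u)$. It is \emph{$s$-universal for the central strip} if no other pair of $\Pl_s$ satisfies \eqref{strip} along this trajectory.
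\end{definition}

\begin{problem}\label{prob}
For each of these two notions, find the smallest $t_f$ for which a universal input of class $C^k$ exists.
\end{problem}

Remark~\ref{needed} shows that no finite $t_f$ would do if only controllability over a whole period were assumed.

\section{Main results}

We first construct irregular inputs. We then prove the upper bounds for $k<s$ and for $k\geq s$, followed by the lower bounds. The last subsection treats the central strip and solves Problem~\ref{prob}.

\subsection{Rough inputs}

\begin{definition}
A continuous matrix function $R$ on $[0,T]$ is \emph{rough} if, for every $F$ and every $\lambda\in\D^1(F)$,
$$\langle\lambda,R\rangle\in\D^1(F)\ \Longrightarrow\ \lambda=0\text{ a.e. on }F.$$
An input is \emph{$k$-rough} if it is of class $C^k$ and $\bu^{(k)}$ is rough.
\end{definition}

The next lemma is a vector form of classical non-differentiability properties of Weierstrass series and Brownian paths; see \cite{geman} for the latter.

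\begin{lemma}\label{rough}
The following $m\times N$ matrices are rough:

(i) for pairwise disjoint infinite sets $\Lambda_{ic}$ of positive integers, the matrix with entries
\begin{equation}
R_{ic}(\theta)=\sum_{j\in\Lambda_{ic}}\frac{\sin((j!)^2\omega\theta)}{j!};\label{lac}
\end{equation}

(ii) almost surely, the folded path $R$ of a standard Brownian motion in $\R^m$.
\end{lemma}
\begin{proof}
Suppose that $\lambda$ and $\langle\lambda,R\rangle$ are in $\D^1(F)$ and that $\lambda$ does not vanish on $F$. Since $R$ is bounded, almost every $\theta\in F$ is a density point at which
\begin{equation}
\langle\lambda(\theta),R(\tau)-R(\theta)\rangle=O(|\tau-\theta|),\quad F\ni\tau\to\theta.\label{lip}
\end{equation}

(i) Choose $(i,c)$ with $\lambda_{ic}(\theta)\neq0$ and let $j\to\infty$ in $\Lambda_{ic}$. Put $\tau=\theta+\sigma/(j!)^2$ with $\sigma\in[0,T]$, and multiply \eqref{lip} by $j!$. The terms of index $h\neq j$ contribute at most a constant times $\sum_{h<j}h!/j!+\sum_{h>j}j!/h!$, which tends to zero. Hence, with $\varphi_j:=(j!)^2\omega\theta$,
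$$\sin(\varphi_j+\omega\sigma)-\sin\varphi_j\to0$$
uniformly on sets of values of $\sigma$ whose measure tends to $T$. But this difference has modulus at least $1/2$ on at least a third of $[0,T]$, a contradiction.

(ii) The process $R-R(0)$ is a standard Brownian motion in $\R^{mN}$. Let $\mathcal E_\epsilon$ be the set of continuous paths $g:[0,1]\to\R^{mN}$ such that, for some unit vector $\mu$, $|\langle\mu,g\rangle|\leq\epsilon$ on a set of measure at least $1/2$. By compactness of the sphere and Fatou's lemma, these sets are closed and decrease to $\mathcal E_0$ as $\epsilon\downarrow0$. Brownian values at $mN$ distinct positive times are almost surely linearly independent. By Fubini's theorem, $\mathcal E_0$ thus has Wiener measure zero, so the measure of $\mathcal E_\epsilon$ tends to zero.

For fixed $\theta\in(0,T)$, the paths $g_j(\sigma):=\sqrt j\,(R(\theta+\sigma/j)-R(\theta))$ are Brownian. The event that $g_j\in\mathcal E_{j^{-1/4}}$ for all large $j$ therefore has probability zero. By Fubini's theorem, almost surely it occurs only for a null set of $\theta$. However, \eqref{lip} forces it at almost every $\theta\in F$.
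\end{proof}

The columns of \eqref{lac} vanish at $0$ and $T$. Concatenating them and integrating $k$ times gives an explicit $k$-rough input. Adding a $C^1$ function preserves roughness, so white noise filtered by $(d/dt+1)^{-(k+1)}$ is also $k$-rough almost surely.

\subsection{Inputs less regular than the system}

\begin{theorem}\label{up1}
Let $k<s$ and $N\geq\max\{1,n+1+k-s\}$. Every $k$-rough input on $[0,NT]$ is $s$-universal.
\end{theorem}
\begin{proof}
Let $\eta$ be a row and $w$ a nonvanishing column, both in $\D^{k+1}(F)$. Then
\begin{equation}
\eta\bu w\in\D^{k+1}\ \Longrightarrow\ \eta=0.\label{sep}
\end{equation}
Indeed, the $k$th derivative of $\eta\bu w$ differs from $\eta\bu^{(k)}w$ by an element of $\D^1$, and roughness applies with $\lambda_{ic}=\eta_iw_c$. Recall also that $A,B,\bx\in\D^{k+1}$ by \eqref{regx}.

We first show that $\rank\bx=\min\{n,N\}$ a.e. Otherwise, on some $F$, Lemma~\ref{cramer} gives a nonempty basis $K$ of the left kernel of $\bx$ and a nonvanishing $w$ with $\bx w=0$, both in $\D^{k+1}$. Differentiating $K\bx=0$ yields
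$$(K'+KA)\bx+KB\bu=0.$$
Thus $KB\bu w=0$, and $KB=0$ by \eqref{sep}. It follows that $(K'+KA)\bx=0$, so $K$ is an obstruction, which is excluded.

Now let $(\xi_0,\eta)$ be a row of the difference between the true pair and a pair of $\Pl_s$ with the same trajectory. Then $\xi_0\bx+\eta\bu=0$, and \eqref{sep} with $w=e_1$ gives $\eta=0$. Put $r:=s-k$ and $\xi_{j+1}:=\xi_j'+\xi_jA$. For $j\leq r-1$ we have $\xi_j\in\D^{s-j}\subset\D^{k+1}$. If $j\leq r-2$ and $\xi_j\bx=0$, then
$$\xi_{j+1}\bx+\xi_jB\bu=0,$$
so \eqref{sep} gives $\xi_jB=0$ and $\xi_{j+1}\bx=0$.

The $r$ rows $\xi_0,\dots,\xi_{r-1}$ therefore lie in the left kernel of $\bx$, whose dimension is at most $r-1$. If $\xi_0\neq0$ on some $F$, then after shrinking there is $1\leq j\leq r-1$ such that $\xi_0,\dots,\xi_{j-1}$ are independent and $\xi_j$ is in their span. These $j$ rows form an obstruction. Hence $\xi_0=0$ a.e.
\end{proof}

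\subsection{Inputs at least as regular as the system}

In this regime we establish the rank condition
\begin{equation}
\rank[\bx;\bu]=n+m\quad\text{a.e.}\label{full}
\end{equation}
By \eqref{fold}, it determines $(A,B)$ even within $\Pl_0$. Set
$$Z_{-1}:=\bx,\qquad Z_j:=[\bx;\bu;\bu';\dots;\bu^{(j)}].$$
If $u\in C^k$ and $0\leq j\leq k$, then $\row Z_{j-1}'\subset\row Z_j$. Consequently, for $w\in\D^1$,
\begin{equation}
Z_jw=0\ \Longrightarrow\ Z_{j-1}w'=0.\label{ker}
\end{equation}

A loss of rank propagates to the derivatives, much as it propagates to the shifts in the proof of the fundamental lemma in \cite{multiple}.

\begin{lemma}\label{propag}
Let $u\in C^k$ with $k\geq1$, let $(A,B)\in\Pl_0$ be controllable a.e., and suppose that $\rank Z_0<n+m$ on $F$. After shrinking $F$, there is a nonvanishing row $\eta\in\D^1$ such that, for $0\leq j\leq k$,
\begin{gather}
\eta\bu^{(j)}\in\row Z_{j-1},\label{eta}\\
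\rank Z_j\leq n+(j+1)(m-1).\label{count}
\end{gather}
\end{lemma}
\begin{proof}
Let $[K,L]\in\D^1$ be a basis of the left kernel of $Z_0$. If $L=0$ a.e., differentiating $K\bx=0$ shows that the rows of $[K'+KA,KB]$ lie in $\row[K,0]$. Then $K$ is an obstruction. So, after shrinking, some row $\eta$ of $L$ does not vanish, and \eqref{eta} holds for $j=0$.

If \eqref{eta} holds for some $j<k$, Lemma~\ref{cramer} gives $\eta\bu^{(j)}=\gamma Z_{j-1}$ with $\gamma\in\D^1$. Then
$$\eta\bu^{(j+1)}=\gamma'Z_{j-1}+\gamma Z_{j-1}'-\eta'\bu^{(j)}\in\row Z_j.$$
By \eqref{eta}, each block $\bu^{(j)}$ raises the rank by at most $m-1$, which gives \eqref{count}.
\end{proof}

The next lemma is the gain of regularity announced in the introduction.

\begin{lemma}\label{gain}
Let $(A,B)\in\Pl_s$ and $u\in C^{s+2q}$ for an integer $q\geq0$. After shrinking any given $F$, the space $\row Z_j$ has a basis $Y_j\in\D^{s+j+2}$ for each $-1\leq j\leq q-1$.
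\end{lemma}
\begin{proof}
The case $j=-1$ follows from \eqref{regx}. Let $0\leq j\leq q-1$ and $r:=s+j+1$, and assume that $Y_{j-1}\in\D^r$. Since $s+2q-j-1\geq r$, both $\bu^{(j)}$ and $\bu^{(j+1)}$ are in $\D^r$.

If $\ker Z_j=\{0\}$, take $Y_j=Id$. Otherwise, let $W\in\D^r$ be a basis of $\ker Z_j=\ker[Y_{j-1};\bu^{(j)}]$ with $EW=Id$ and $E$ constant. By \eqref{ker},
$$\begin{bmatrix}Y_{j-1}\\ \bu^{(j)}\\ E\end{bmatrix}W'=\begin{bmatrix}0\\-\bu^{(j+1)}W\\0\end{bmatrix}.$$
The matrix on the left is injective, because a vector of its kernel has the form $Wc$ with $c=EWc=0$. This matrix and the right-hand side are in $\D^r$. By Lemma~\ref{cramer}, the unique solution $W'$ is in $\D^r$, so $W\in\D^{r+1}$. Take for $Y_j$ a $\D^{r+1}$ basis of the left kernel of $W$.
\end{proof}

\begin{theorem}\label{up2}
Let $q\geq0$ be an integer and let $N\geq n+m+(m-1)q$. Under Assumption~\ref{ass}, every $(s+2q+1)$-rough input on $[0,NT]$ yields \eqref{full} from every initial state. In particular, it is $s$-universal.
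\end{theorem}
\begin{proof}
Suppose that \eqref{full} fails on $F$, and take $\eta$ from Lemma~\ref{propag}. Put $r:=s+q+1$, so that $\bu^{(q)}\in\D^r$ and $\bu^{(q+r)}$ is rough. By Lemma~\ref{gain}, $\row Z_{q-1}$ has a basis $Y\in\D^r$. By \eqref{count}, $\rank Z_q<N$. Hence there is a nonvanishing $w\in\D^r$ with
$$Yw=0,\qquad\bu^{(q)}w=0.$$
By \eqref{ker}, we also have $Yw'=0$. Differentiating this identity $r-1$ times gives
$$Yw^{(r)}=-\sum_{i=1}^{r-1}\binom{r-1}{i}Y^{(i)}w^{(r-i)}\in\D^1.$$
By \eqref{eta}, $\eta\bu^{(q)}=\gamma Y$ with $\gamma\in\D^1$. Now differentiate $\bu^{(q)}w=0$ exactly $r$ times and multiply by $\eta$:
$$\eta\bu^{(q+r)}w=-\gamma Yw^{(r)}-\sum_{i=1}^{r-1}\binom ri\eta\bu^{(q+r-i)}w^{(i)}.$$
Every term on the right is in $\D^1$. Since $\eta$ and $w$ are nonvanishing elements of $\D^1$, this contradicts roughness.
\end{proof}

For smooth inputs, roughness is replaced by an excitation condition at each phase. It involves the $m(n+1)\times N$ matrix
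$$\mathcal H:=[\bu;\bu';\dots;\bu^{(n)}].$$

\begin{proposition}\label{up3}
Let $u\in C^n$. Under Assumption~\ref{ass}, $\rank[\bx;\bu]=n+m$ at almost every phase where $\mathcal H$ has full row rank. In particular, let
\begin{equation}
u_i(t)=\sum_{j=0}^nc_{ij}e^{\mu_{ij}t},\quad i=1,\dots,m,\label{exp}
\end{equation}
be a real input, where the complex numbers $c_{ij}$ are nonzero and the $e^{\mu_{ij}T}$ are pairwise distinct. On $m(n+1)$ periods, this input is $s$-universal for every $s$.
\end{proposition}
\begin{proof}
If $\rank Z_0<n+m$ on $F$, then after shrinking, \eqref{count} gives $\rank\mathcal H\leq\rank Z_n\leq m(n+1)-1$. This proves the first claim. For \eqref{exp}, $\mathcal H(\theta)$ is the product of three invertible matrices: a block diagonal matrix of Vandermonde blocks with nodes $\mu_{i0},\dots,\mu_{in}$, the diagonal matrix of the $c_{ij}e^{\mu_{ij}\theta}$, and the Vandermonde matrix with nodes $e^{\mu_{ij}T}$.
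\end{proof}

\subsection{Systems that a short input cannot distinguish}

We say that $u$ \emph{admits $C^s$ twins} if two distinct $T$-periodic pairs of class $C^s$, both exponentially stable and controllable a.e., have the same response to $u$ from $x(0)=0$. Such an input is not $s$-universal. We work in the interval $I_0:=(t_f-NT,T)$, whose phases are visited exactly $N$ times.

\begin{proposition}\label{low1}
Let $u\in C^k$. If $N=0$, or if $k<s$ and $N\leq n+k-s$, then $u$ admits $C^s$ twins.
\end{proposition}
\begin{proof}
Let $(A,B)$ realize $(d/dt+1)^ny=u_1$ with state $(y,\dots,y^{(n-1)})$, and let $x$ be its response from rest. We claim that there is a row $\xi\not\equiv0$ of class $C^s$, compactly supported in $I_0$, with $\xi\bx=0$.

This is trivial if $N=0$. Otherwise $N<n$, and the first $N+1$ rows of $\bx$ are of class $C^{k+n-N}\subset C^s$. They are dependent, since they lie in $\R^N$. Cramer's rule gives a nonvanishing $C^s$ relation on a subinterval, which we multiply by a bump function.

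Extend $\xi$ periodically. The pair $(A+\epsilon e_n\xi,B)$ has the same response. It is controllable a.e. because it differs from $(A,B)$ by a feedback, and it is stable for small $\epsilon\neq0$.
\end{proof}

For $k\geq s$ the system must be adapted to the input. As in \cite{shakouri}, we start from a relation satisfied by the input. Here the relation is local and has variable coefficients of limited regularity, and it has to be embedded in a single trajectory of a periodic system.

\begin{theorem}\label{low2}
Let $0\leq q\leq n$, $N\geq1$ and $u\in C^{s+2q}$. Suppose that one of the following holds:

(a) $N<n+m+(m-1)q$;

(b) $q=n$ and $\rank\mathcal H<m(n+1)$ on an open subinterval of $I_0$.

\noindent Then $u$ admits $C^s$ twins.
\end{theorem}
\begin{proof}
\emph{Step 1: a local relation.} In case (b), replace $I_0$ by the given subinterval. For an open interval $I\subset I_0$, let $V(I)$ be the span of all rows of $\bu(\theta)$, $\theta\in I$. Choose $I$ so that $V:=V(I)$ has minimal dimension. Every open subinterval of $I$ then has the same span $V$, and the rows of the derivatives of $\bu$ on $I$ lie in $V$.

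Let $C$ be a constant $(n-q)\times N$ matrix with rows in $V$ and rank $\min\{n-q,\dim V\}$. Condition (a) reads $N-(n-q)<m(q+1)$. In both cases, the $m(q+1)$ rows of $\bu,\dots,\bu^{(q)}$ are therefore dependent modulo $\row C$ throughout $I$. These rows are of class $C^{s+q}$. On a subinterval, Cramer's rule gives rows $\eta_j,\gamma\in C^{s+q}$ and an integer $0\leq h\leq q$ such that
\begin{equation}
\sum_{j=0}^h\eta_j\bu^{(j)}=\gamma C,\qquad\eta_h\not\equiv0.\label{rel}
\end{equation}
Choose an interval $[a,b]\subset I$ on which \eqref{rel} holds and $\beta:=\eta_h$ does not vanish.

\emph{Step 2: a degenerate trajectory.} For $0\leq i\leq h$, put
$$\beta_i:=\sum_{j=i}^h(-1)^{j-i}\binom ji\eta_j^{(j-i)}\in C^{s+i}.$$
By the Leibniz rule, \eqref{rel} becomes $\sum_{i=0}^h(\beta_i\bu)^{(i)}=\gamma C$. Define
$$G_1:=\beta\bu,\qquad G_{j+1}:=G_j'+\beta_{h-j}\bu\quad(1\leq j\leq h).$$
Then $G_j\in C^{s+h+1-j}$ and $G_{h+1}=\gamma C$. Let $G:=[G_1;\dots;G_h;C;0]$, with $q-h$ zero rows, so that $G$ has $n$ rows. They all lie in $V$. The identities above provide $A^\circ,B^\circ$ and a row $\xi$, all in $C^s([a,b])$, such that
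\begin{equation}
G'=A^\circ G+B^\circ\bu,\qquad\xi G=\beta\bu.\label{deg}
\end{equation}
Here $\xi=e_1^\top$ if $h\geq1$, and $\xi=[\gamma,0]$ if $h=0$.

\emph{Step 3: two controllable pairs.} Let $\chi$ be a smooth function that is positive on $(a,b)$, zero elsewhere, and equal to $1$ on an open subinterval $J$. Put $g:=\beta^\top/\|\beta\|^2$ and $\psi(\theta):=(1,\theta,\dots,\theta^{n-1})^\top$. Let $\Phi$ be a fundamental matrix of $\chi(A^\circ+B^\circ g\xi)$. For a smooth function $\rho>0$ equal to $1$ outside $J$, define on $[a,b]$
\begin{gather*}
\ell:=\rho\Phi\psi-B^\circ g,\\
A^\rho:=\chi(A^\circ-\ell\xi),\qquad B^\rho:=\chi(B^\circ+\ell\beta).
\end{gather*}
By \eqref{deg}, $G'=A^\rho G+B^\rho\bu$ on $J$. Since $\beta g=1$,
$$A^\rho+B^\rho g\xi=\Phi'\Phi^{-1},\qquad B^\rho g=\chi\rho\Phi\psi.$$
By \eqref{inv} and the change of coordinates $\Phi$, an obstruction for $(A^\rho,B^\rho)$ in $(a,b)$ would give one for $(0,\psi)$. Proposition~\ref{SM} excludes this.

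Fix two different functions $\rho$. The resulting pairs are distinct and agree outside $J$. Hence the restriction of $G$ to $J$ extends to a common solution $\bx$ of \eqref{fold} on $[a,b]$. Its rows lie in $V$: for a constant column $w$ orthogonal to $V$, $\bx w$ solves a homogeneous equation and vanishes on $J$.

\emph{Step 4: joining the periods.} Let $\chi_0$ be smooth, positive on $(0,a)$ and zero elsewhere. On $[0,a]$, extend both pairs by $(0,\chi_0P)$, where $P$ is a polynomial matrix with
\begin{equation}
\int_0^a\chi_0P\bu\,d\theta=\bx(a).\label{steer}
\end{equation}
Such a $P$ exists. Indeed, if a column $w$ annihilates all possible left-hand sides, then $\bu w=0$ on $(0,a)$ by density of the polynomials. As $(0,a)$ contains a subinterval of $I$, $w$ is orthogonal to $V$.

Equation \eqref{steer} imposes finitely many linear conditions on each row of $P$. We can therefore arrange that the entries of the first column of $P$ are nonzero and have distinct degrees. Their Wronskian is then a nonzero polynomial, so $(0,\chi_0P)$ is controllable a.e. on $(0,a)$. Proceed in the same way on $[b,T]$, with target $-\bx(b)$.

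We obtain two periodic $C^s$ pairs, controllable a.e., and a common solution of \eqref{fold} with $\bx(0)=\bx(T)=0$. For each pair, replace $(A,B,\bx)$ on $[0,T]$ by
$$(A-\kappa\,Id,\ e^{-\kappa\theta}B,\ e^{-\kappa\theta}\bx).$$
All these properties persist, since $B$ vanishes to infinite order at $0$ and $T$. For large $\kappa$, both pairs are exponentially stable. The columns of $\bx$ concatenate into their common response from rest on $[0,NT]$. The responses also agree on $[NT,t_f]$, because the pairs differ only at phases in $J\subset I_0$.
\end{proof}

Step 1 spends $q$ derivatives to form the relation, and Step 2 spends up to $q$ more to realize it. For $m\geq2$ and $q\geq1$, Theorem~\ref{up2} shows that none of these $2q$ derivatives can be saved. Case (b) yields a characterization of the smooth universal inputs.

\begin{corollary}\label{charac}
Let $s\geq1$ and $u\in C^{s+2n}([0,NT])$. Then $u$ is $s$-universal if and only if $\mathcal H$ has full row rank on a dense set of phases.
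\end{corollary}
\begin{proof}
Necessity is case (b) of Theorem~\ref{low2}. Conversely, the set where $\mathcal H$ has full row rank is open. By Proposition~\ref{up3}, any pair that explains the data agrees with the true one a.e. on this set. Pairs in $\Pl_s$ are continuous, so density gives equality everywhere.
\end{proof}

\begin{remark}\label{needed}
Controllability over a period cannot replace Definition~\ref{ctrl}. Given any input, extend it by zero to a whole number of periods. Take $A=0$ and $B=\chi_0P$ as in Step 4, with $a=T/2$ and target zero in \eqref{steer}. This smooth system is controllable over a period. Its response from rest vanishes during the second half of every period, where $A$ is thus undetermined.
\end{remark}

\subsection{The central strip and the minimal duration}

The central strip depends on the input mainly through its variation from one period to the next.

\begin{proposition}\label{diff}
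Let $t_f>T$ and let $v(t):=u(t+T)-u(t)$ on $[0,t_f-T]$. If $v$ is $s$-universal, then $u$ is $s$-universal for the central strip. If $v$ admits $C^s$ twins, then it is not.
\end{proposition}
\begin{proof}
Let $z:=[x;u]$. By periodicity, $z(\cdot+T)-z$ is a trajectory of the true system with input $v$. By \eqref{window}, the pair $[A,B]+\Delta$ satisfies \eqref{strip} if and only if
\begin{equation}
\int_{t-T}^t\Delta z\,d\tau=0,\qquad t\in[T,t_f].\label{null}
\end{equation}
Differentiating gives $\Delta\,(z(\cdot+T)-z)=0$ a.e. If $v$ is $s$-universal and $\Delta\in\Pl_s$, this forces $\Delta=0$.

Now let $[A,B]$ and $[A,B]+\Delta_0$ be twins for $v$, and apply $u$ to the first. By stability, $1$ is not a Floquet multiplier, so $x(0)$ can be chosen with $x(T)=x(0)$. Then $x(\cdot+T)-x$ is the response to $v$ from rest, and $\Delta_0z$ is $T$-periodic on $[0,t_f]$. Choose a nonzero real trigonometric polynomial $\phi$ satisfying the $n$ linear conditions $\int_0^T\phi\Delta_0z\,d\tau=0$. Then $\Delta:=\phi\Delta_0$ is nonzero, belongs to $\Pl_s$ and satisfies \eqref{null}.
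\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{main}
Let $\nu:=\nu(k-s)$ be given by \eqref{nu}.

(i) An $s$-universal input exists in $C^k([0,t_f])$ if and only if $t_f\geq\nu T$. Every shorter $C^k$ input admits $C^s$ twins.

(ii) An input that is $s$-universal for the central strip exists in $C^k([0,t_f])$ if and only if $t_f\geq(\nu+1)T$.
\end{theorem}
\begin{proof}
Both notions of universality are preserved when the input is extended to a longer interval. Put $d:=k-s$ and, if $d\geq0$, $q:=\min\{\lfloor d/2\rfloor,n\}$.

(i) On $\nu$ periods, use a $k$-rough input if $d<0$ (Theorem~\ref{up1}). If $0\leq d<2n$, use an $(s+2q+1)$-rough input (Theorem~\ref{up2}); it is of class $C^k$ since $d\leq2q+1$. If $d\geq2n$, use \eqref{exp} with real coefficients and distinct nonzero real exponents. Conversely, $t_f<\nu T$ means $N<\nu$. Proposition~\ref{low1} then gives twins if $d<0$ or $N=0$, and Theorem~\ref{low2}(a) does so otherwise.

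(ii) Take an input of the same kind on $\nu+1$ periods. The folded difference is $\mathbf v=\bu D$, where $D$ is constant with full column rank. Since $\langle\lambda,RD\rangle=\langle\lambda D^\top,R\rangle$, roughness passes from $u$ to $v$. The form \eqref{exp} with nonzero real exponents is also preserved. Thus $v$ is $s$-universal and Proposition~\ref{diff} applies. Conversely, let $t_f<(\nu+1)T$. Extending $u$ if necessary, we may assume $t_f>T$. By (i), $v$ admits twins, and Proposition~\ref{diff} concludes.
\end{proof}

The reduction to the central strip in \cite[Thm.~3]{source} therefore costs exactly one period. In return, the rank condition of \cite[Prop.~1]{source} can be guaranteed in advance, with a duration that does not depend on the truncation order.

\begin{corollary}\label{rankp}
Under Assumption~\ref{ass}, let $u$ be $s$-universal for the central strip. For every $p$, the matrix whose columns are the phasors $(X_l(t),U_l(t))_{|l|\leq p}$ at the points $t$ of any sufficiently fine grid of $[T,t_f]$ has rank $(n+m)(2p+1)$.
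\end{corollary}
\begin{proof}
A linear relation between the entries of these phasors on $[T,t_f]$ is an identity \eqref{null} in which $\Delta$ is a nonzero row of complex trigonometric polynomials. Adding its real or imaginary part to a row of $[A,B]$ would contradict universality. The entries are thus linearly independent continuous functions. Their evaluation matrix is invertible at some choice of points, and hence at all nearby points.
\end{proof}

The required fineness of the grid may depend on $p$ and on the trajectory.

\section{Illustrative examples}

\subsection{One state and two inputs}

Let $n=1$, $m=2$ and $s=0$. By Theorem~\ref{main}, a $C^1$ input can be universal on three periods, whereas a $C^2$ input needs four. The reason is geometric. For $N=3$ and $\bu$ of rank two, $\row\bu$ is a moving plane in $\R^3$ with unit normal $w$. If $\bx$ stays in this plane, then so does $\bx'$, and $\bx w=\bx w'=0$. Where $w'\neq0$, the folded state must follow the line spanned by $w\times w'$.

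For a $C^2$ input this line moves differentiably, and a state can follow it. For instance, suppose that on an interval of phases
$$\bu=\begin{bmatrix}1&\theta&\theta^2\\0&1&2\theta\end{bmatrix}.$$
Then $\bx=[1,\theta,\theta^2]$ solves $\dot x=u_2+\alpha(t)(u_1-x)$ there for every periodic $\alpha$. For a $1$-rough input, the line moves too irregularly to be followed.

\subsection{A finite phasor-order example}

The first example of \cite{source} has $n=3$ and $m=2$. For these dimensions, the minimal numbers of periods are as follows.
\begin{center}\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccccccc}
$k-s$&$\leq-3$&$-2$&$-1$&$0,1$&$2,3$&$4,5$&$\geq6$\\\hline
Equation \eqref{ltp}&1&2&3&5&6&7&8\\
Central strip&2&3&4&6&7&8&9
\end{tabular}
\end{center}
Coefficients with finitely many harmonics belong to every $\Pl_s$. By the proof of Theorem~\ref{main}(ii) with $k=0$ and $s=n$, almost every Brownian path on $[0,2T]$ satisfies the hypothesis of Corollary~\ref{rankp}. The same path works for all controllable systems of finite phasor order, all initial states and all $p$. With exact phasors on a fine enough grid, the least-squares method of \cite{source} then returns the true coefficients once $p$ reaches their degree.

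\subsection{An infinite phasor-order example}

The second example of \cite{source} has $n=2$, $m=1$ and $B=(b_{11},0)^\top$. Its coefficients are piecewise analytic, some are discontinuous, and the pair belongs to $\Pl_0$. Between the singular points, $\det[Q_0,Q_1]=-a_{21}b_{11}^2$, which is nonzero a.e. Assumption~\ref{ass} thus holds with $s=0$.

By Proposition~\ref{up3}, three periods of $u(t)=1+\cos(\omega t/3)$ determine all the harmonics of this system. By Propositions~\ref{up3} and~\ref{diff}, four periods of $u(t)=t+\cos(\omega t/3)$ determine them through the central strip. Both durations are minimal among $0$-universal inputs of class $C^k$, for every $k$.

\section{Conclusion}

We have found the exact duration of the shortest universal experiment for LTP systems with known period that are controllable almost everywhere, for all integer degrees of smoothness of the input and of the coefficients. It ranges from one period to $m(n+1)$ periods and is governed by the difference between the two degrees. The central strip adds one period. These results concern uniqueness from exact state measurements, in the worst case over the system. They give no bound on the sensitivity to noise, and the accuracy lost by using the shorter, rougher experiments remains to be quantified.

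\begin{thebibliography}{99}
\bibitem{bittanti} S. Bittanti and P. Colaneri, \emph{Periodic Systems: Filtering and Control}. Springer, 2009.
\bibitem{source} F. Vernerey, P. Riedinger, A. Iannelli, and J. Daafouz, ``A harmonic framework for the identification of linear time-periodic systems,'' arXiv:2309.16273, 2023.
\bibitem{blin} N. Blin, P. Riedinger, J. Daafouz, L. Grimaud, and P. Feyel, ``Necessary and sufficient conditions for harmonic control in continuous time,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~8, 2022.
\bibitem{willems} J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, no.~4, pp.~325--329, 2005.
\bibitem{shakouri} A. Shakouri, H. J. van Waarde, and M. K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.
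\bibitem{prior} A. Shakouri, H. J. van Waarde, and M. K. Camlibel, ``Experiment design for set-membership identification: From prior knowledge to universal inputs,'' arXiv:2607.00844, 2026.
\bibitem{online} H. J. van Waarde, ``Beyond persistent excitation: Online experiment design for data-driven modeling and control,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~319--324, 2021.
\bibitem{shortest} M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, ``The shortest experiment for linear system identification,'' \emph{Syst. Control Lett.}, vol.~197, 106045, 2025.
\bibitem{peregudin} A. Peregudin and N. T. Dinh, ``Minimal experiments for robust stabilization: Information, spectral geometry, and duration,'' arXiv:2610.02187, 2026.
\bibitem{rapisarda} P. Rapisarda, M. K. Camlibel, and H. J. van Waarde, ``A persistency of excitation condition for continuous-time systems,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~589--594, 2023.
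\bibitem{wang} J. Wang, S. Baldi, and H. J. van Waarde, ``Online experiment design for continuous-time systems using generalized filtering,'' arXiv:2511.09386, 2025.
\bibitem{nortmann} B. Nortmann and T. Mylvaganam, ``Direct data-driven control of LTV systems,'' arXiv:2111.02342, 2021.
\bibitem{li} R. Li, J. W. Simpson-Porco, and S. L. Smith, ``Data-driven model predictive control for linear time-periodic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
\bibitem{boulle} N. Boull\'e, D. Halikias, S. E. Otto, and A. Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.
\bibitem{silverman} L. M. Silverman and H. E. Meadows, ``Controllability and observability in time-variable linear systems,'' \emph{SIAM J. Control}, vol.~5, no.~1, pp.~64--73, 1967.
\bibitem{geman} D. Geman and J. Horowitz, ``Occupation densities,'' \emph{Ann. Probab.}, vol.~8, no.~1, pp.~1--67, 1980.
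\bibitem{multiple} H. J. van Waarde, C. De Persis, M. K. Camlibel, and P. Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' \emph{IEEE Control Syst. Lett.}, vol.~4, no.~3, pp.~602--607, 2020.
\end{thebibliography}

\end{document}
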